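\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Ebar{\overline{\mathbb{E}}}
\def\Hhat{\widehat{H}}
\def\Area{\mathcal{A}}
\def\Lmin{L_{\min}}
\def\Lmax{L_{\max}}

\begin{document}

\title{The Capacity of Social Teaching in Sequential Decision Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian agents decide in turn between two hypotheses, each seeing a private signal and all earlier decisions. Rhim and Goyal found that incorrect prior beliefs can lower the Bayes risk of the last agent. We determine how much this kind of social teaching can achieve. If each agent assumes that the others share her belief, as in their model, the gain for Gaussian signals is at most a constant factor. If the beliefs are disclosed, the gain is unbounded. For arbitrary likelihoods whose total variation distance is bounded away from one, the number of agents needed for error probability $e^{-L}$ is then, up to constants depending only on that bound, $L^2/\E\min\{|X|^3,|X|,L\}$, where $X$ is the private log-likelihood ratio. A sequence of unequally informed agents can be made to learn exactly when the truncated third moments have a divergent sum. When $X$ has a log-concave density, one constant $\kappa$, the \emph{teaching capacity}, governs the exact asymptotics. The least risk of $N$ agents is $\exp(-(1+o(1))\sqrt{\kappa N})$, the Type I and Type II exponents trade off along a hyperbola, and the exponent in Stein's regime is asymptotic to $\kappa N/\log N$. Optimal teams must contain many advisers with extreme beliefs, yet the optimal order is attained with only $O(\sqrt N)$ wrong decisions on average.
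\end{abstract}

\section{Introduction}

Suppose that a proposal passes through a chain of reviewers. Each reviewer forms a private impression, reads the earlier verdicts, and adds a verdict of her own. Only the last verdict is acted upon. Once a few reviewers agree, the next one will rarely have reason to dissent, so her verdict says little about what she saw. The organizer cannot make the reviewers vote against their judgment, but he can choose reviewers with different predispositions. How accurate can he make the last verdict?

The underlying model is that of Banerjee~\cite{Banerjee} and Bikhchandani, Hirshleifer, and Welch~\cite{BHW}. Agents with a common prior learn the state if their signals are unbounded, and they may herd on the wrong decision otherwise~\cite{SmithSorensen}. Even successful learning can be very slow~\cite{HMT,RosenbergVieille}. With Gaussian signals, the public log-likelihood ratio after $N$ decisions is of order $\sqrt{\log N}$~\cite{HMT}.

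Rhim and Goyal~\cite{RhimGoyal} treated the agents' prior beliefs as design variables and called the resulting effect \emph{social teaching}. They showed that the true prior is generally not the best belief, and that the early agents should be open minded. Their analysis and its continuation by Seo et al.~\cite{SeoCascades} optimize over two agents. In the main example of~\cite{SeoCascades}, the risk falls from $0.2214$ to $0.2186$. A large-team theory exists for star networks~\cite{SeoStar}, where advisers do not see one another and therefore cannot herd.

Other departures from the standard model also help. Sufficiently diverse tastes restore learning with bounded signals~\cite{GPR}. With binary signals, agents who occasionally ignore the history bring the error down to order $1/N$~\cite{PRSS}. Mildly underestimating others can make the expected number of mistakes finite~\cite{Arieli}. Planners whose interventions respond to the history are studied in~\cite{SST,BHJ}. None of these works determines the best accuracy obtainable by choosing the agents' beliefs in advance.

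We show that the answer depends on what the agents know about each other. In~\cite{RhimGoyal}, every agent assumes that the others share her belief. For Gaussian signals, we prove that no choice of beliefs then beats the true prior by more than a constant factor, however large the team is. Our main results change this one assumption: the beliefs are \emph{disclosed}, so each decision is interpreted correctly. The agents remain selfish, and their beliefs are still fixed before anything is observed.

Theorem~\ref{thm:size} determines the necessary team size up to constant factors. It needs no smoothness or tail assumptions, and the likelihoods may differ between agents. The value of an adviser turns out to be a truncated \emph{third} moment of her log-likelihood ratio, where classical hypothesis testing has a second moment. Theorem~\ref{thm:capacity} gives exact asymptotics in every regime of the two error probabilities, for a class of likelihoods that includes the Gaussian. In the Gaussian case, disclosure raises the best risk exponent from order $\sqrt{\log N}$ to $(1+o(1))\sqrt{\kappa N}$. Theorem~\ref{thm:beliefs} describes the beliefs that this requires and the mistakes that it costs.

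Section~\ref{sec:background} gives benchmarks and the origins of our methods. Sections~\ref{sec:problem} and~\ref{sec:update} set out the model and the decision rules. Section~\ref{sec:optimal} states the main results, Section~\ref{sec:gauss} treats Gaussian likelihoods, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

An observer who pools the private signals reaches error probability $e^{-L}$ with order $L/\E\min\{X^2,1\}$ of them, provided that one signal is not already nearly conclusive. The denominator is comparable to the squared Hellinger distance; see~\cite{PJL}. With unequal signals, the observer learns the state exactly when these truncated second moments have a divergent sum~\cite{Kakutani}. The error also decays exponentially if the agents send one bit each according to rules dictated by a designer~\cite{Tsitsiklis}.

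Selfish advisers are harder to use. It has long been understood that a known bias can make an adviser valuable~\cite{Calvert}. Here an adviser is informative only if the public evidence roughly cancels her bias, so that her own signal decides the matter. The organizer does not know where the public evidence will stand when her turn comes. To reach error $e^{-L}$, he must provide for about $L$ possible levels of evidence, and the chance of stalling at any one level must be below $e^{-L}$. This suggests that $L^2$ advisers are needed. The difficulty is to show that no schedule does better, since a schedule can steer the evidence toward the advisers still to come.

Two earlier ideas enter the proofs. In their solution of the maximum overhang problem, Paterson, Peres, Thorup, Winkler, and Zwick~\cite{Overhang} showed that order $d^3$ local moves are needed to spread a unit mass over distance $d$. They dominate each move by an extreme one and compare two quadratic functionals. Our converse follows this plan for the logarithm of a risk curve and for moves of random width, which lets it reach exponentially small probabilities. Our capacity theorem uses the monotonicity of the belief update under log-concavity, due to Smith, S{\o}rensen, and Tian~\cite{SST}; see also~\cite{SeoCascades} for the Gaussian case.

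\section{Problem Description}\label{sec:problem}

The state is $H\in\{0,1\}$, with $\P(H=0)=p_0\in(0,1)$. We write $\P_0,\P_1$ and $\E_0,\E_1$ for probabilities and expectations given $H$, and $\Ebar=(\E_0+\E_1)/2$. Agent $n\in\{1,\dots,N\}$ observes a private signal $Y_n$ and the decisions $\Hhat_1,\dots,\Hhat_{n-1}$, and then announces $\Hhat_n\in\{0,1\}$. The signals are independent given $H$. The two conditional laws of $Y_n$ are mutually absolutely continuous. Their total variation distance is $\tau_n<1$, and their log-likelihood ratio is
\[
X_n=\log\frac{f_{Y_n|H}(Y_n\,|\,1)}{f_{Y_n|H}(Y_n\,|\,0)} .
\]
We omit the index when the signals are identically distributed.

A false alarm costs $c_{10}>0$ and a missed detection costs $c_{01}>0$. Agent $n$ minimizes her own expected cost as if $\P(H=0)$ were her \emph{belief} $q_n\in(0,1)$, and she breaks ties in favor of $0$. A \emph{team} is a deterministic choice of $q_1,\dots,q_N$. Except in Proposition~\ref{prop:private}, all beliefs and likelihoods are common knowledge. An agent uses the beliefs of others to interpret their decisions, but she keeps her own prior.

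Following~\cite{RhimGoyal}, we call the last agent Norah and the others her advisers. Her Bayes risk is
\[
R_N=w_0\,\P_0(\Hhat_N=1)+w_1\,\P_1(\Hhat_N=0),\qquad w_0=c_{10}p_0,\quad w_1=c_{01}(1-p_0).
\]
Let $R_N^*$ be its infimum over teams. We describe a target risk $0<\epsilon\le\frac14\min\{w_0,w_1\}$ by
\[
L_0=\log(w_0/\epsilon),\qquad L_1=\log(w_1/\epsilon).
\]
The smaller and the larger of these are $\Lmin\ge\log4$ and $\Lmax$. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants, and $a\wedge b=\min\{a,b\}$.

\section{Belief Update and Decision Making}\label{sec:update}

\subsection{The Advisers}

Let $\ell_n$ be the log-likelihood ratio of the first $n$ decisions, with $\ell_0=0$. Every agent can compute it because the beliefs are disclosed. Agent $n$ decides $1$ exactly when
\[
\ell_{n-1}+X_n>b_n,\qquad b_n=\log\frac{c_{10}q_n}{c_{01}(1-q_n)} .
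\]
Choosing a team thus amounts to choosing real \emph{cutoffs} $b_1,\dots,b_N$. Agents with a common prior and known, unequal costs obey a rule of the same form. With the threshold $t=b_n-\ell_{n-1}$, the update is
\begin{equation}\label{eq:update}
\ell_n=
\begin{cases}
b_n+\log\E_0[e^{X_n-t}\mid X_n>t], & \Hhat_n=1,\\
b_n+\log\E_0[e^{X_n-t}\mid X_n\le t], & \Hhat_n=0.
\end{cases}
\end{equation}
A decision $1$ never lowers $\ell$, and a decision $0$ never raises it. The process $e^{\ell_n}$ is a $\P_0$-martingale and $e^{-\ell_n}$ is a $\P_1$-martingale. By the maximal inequality, starting from any history,
\begin{equation}\label{eq:ville}
\P_0(\ell\text{ ever rises by at least }a)\le e^{-a},\qquad
\P_1(\ell\text{ ever falls by at least }a)\le e^{-a},
\end{equation}
where the change is measured from the starting value.

\subsection{Norah, the Last Agent}

For real $u$ and $v$, define
\[
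\Psi_n(u,v)=\sum_{\omega\in\{0,1\}^n}\min\{e^u\P_0(\omega),\,e^v\P_1(\omega)\},
\]
where $\omega$ runs over decision histories. This is the least value of $e^u\alpha+e^v\beta$ over tests based on the first $n$ decisions, where $\alpha$ and $\beta$ are the Type I and Type II error probabilities. It is nondecreasing in $u$ and $v$ and nonincreasing in $n$. It also satisfies $\Psi_n(u+a,v+a)=e^a\Psi_n(u,v)$.

If $R_N\le\epsilon$, then $\Psi_N(L_0,L_1)\le1$, because $\Hhat_N$ is one such test. Conversely, suppose that some cutoffs give $\Psi_N(L_0,L_1)\le1$, and replace Norah's belief by $p_0$. She is then Bayes optimal, and she has enough information to simulate the original $N$th decision. Her risk is therefore at most $\epsilon$. Hence
\begin{equation}\label{eq:equiv}
\text{some team has }R_N\le\epsilon
\quad\Longleftrightarrow\quad
\text{some cutoffs give }\Psi_N(L_0,L_1)\le1 .
\end{equation}
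For identically distributed signals, let $N^*(L_0,L_1)$ be the least such $N$.

\section{Optimal Initial Beliefs}\label{sec:optimal}

\subsection{The Size of the Team}

For $1\le L\le\infty$, set
\[
J_n(L)=\Ebar\,\psi_L(X_n),\qquad \psi_L(x)=\min\{|x|^3,\,|x|,\,L\}.
\]

\begin{theorem}\label{thm:size}
For every $\tau<1$ there is $c_\tau>0$ such that the following hold for all likelihoods, priors, costs, targets, and $N$.
\begin{enumerate}
\item[(a)] If $\tau_n\le\tau$ for all $n$ and some team has $R_N\le\epsilon$, then
$\sum_{n=1}^N J_n(\Lmax)\ge c_\tau L_0L_1$.
\item[(b)] If $\Lmin\ge\log\Lmax$ and $\sum_{n=1}^N J_n(\Lmin)\ge6000\,L_0L_1$, then some team has $R_N\le\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:converse} and~\ref{app:construct}. When $L_0=L_1=L$, the two conditions agree up to the constant. In particular, for identically distributed signals,
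\[
N^*(L,L)\asymp\frac{L^2}{\Ebar\min\{|X|^3,|X|,L\}},
\]
with constants that depend only on an upper bound for the total variation distance. Neither condition in the theorem depends on the order of the agents.

\begin{corollary}\label{cor:learn}
Fix the prior and the costs.
\begin{enumerate}
\item[(a)] For an infinite sequence of agents, $R_N^*\to0$ if and only if $\sum_n\Ebar\min\{|X_n|^3,1\}=\infty$.
\item[(b)] For informative, identically distributed signals, $L=\log(1/R_N^*)$ satisfies $L^2\asymp NJ(L)$ as $N\to\infty$. Thus $L\asymp\sqrt N$ if and only if $\Ebar|X|<\infty$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The function $J_n(L)$ is nondecreasing and $J_n(L)/L$ is nonincreasing. The series in (a) is $\sum_nJ_n(1)$. If it diverges, Theorem~\ref{thm:size}(b) applies to every small $\epsilon$ once $N$ is large. If it converges, then $\tau_n=\Ebar\tanh(|X_n|/2)\to0$, so $\tau=\sup_n\tau_n<1$. Theorem~\ref{thm:size}(a) then gives $c_\tau\Lmin\le\sum_nJ_n(1)$, which bounds $\epsilon$ from below. For (b), apply the two parts of the theorem with $\epsilon=2R_N^*$ and $\epsilon=R_N^*/2$, respectively.
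\end{IEEEproof}

Part (b) includes bounded signals, for which the risk under the true prior does not even tend to zero.

\subsection{The Teaching Capacity}

For identically distributed signals, let $e_n$ be the infimum of $\Psi_n(0,0)$ over cutoffs. It is the best sum of error probabilities that $n$ agents can approach. Define the \emph{teaching capacity}
\begin{equation}\label{eq:kappa}
\kappa=\sup_{n\ge1}\frac1n\Bigl(\log^+\frac1{4e_n}\Bigr)^2 .
\end{equation}

\begin{theorem}\label{thm:capacity}
Suppose that the signals are identically distributed and that $X$ has a log-concave density under $\P_0$. Then $0<J(\infty)/6000\le\kappa\le J(\infty)/c_\tau<\infty$, and
\[
N^*(L_0,L_1)=(1+o(1))\,\frac{\Lmax\,(\Lmin+\log\Lmax)}{\kappa}
\]
as $\Lmax\to\infty$, uniformly over $\log4\le\Lmin\le\Lmax$.
\end{theorem}

The proof is in Appendix~\ref{app:capacity}. The theorem contains counterparts of the Chernoff, Hoeffding, and Stein exponents of classical testing.
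\begin{itemize}
\item For fixed prior and costs, $R_N^*=\exp(-(1+o(1))\sqrt{\kappa N})$.
\item Let $a_0,a_1>0$. Error probabilities $e^{-a_0\sqrt N}$ and $e^{-a_1\sqrt N}$ are jointly attainable for all large $N$ if $a_0a_1<\kappa$, and for no large $N$ if $a_0a_1>\kappa$.
\item If the Type I error probability is held below a fixed level in $(0,1/8]$, the best Type II error probability is $\exp(-(1+o(1))\kappa N/\log N)$.
\end{itemize}

\subsection{Being Informative and Being Right}

Let $M_N=\sum_{n\le N}\P(\Hhat_n\ne H)$ be the expected number of wrong decisions. Say that a sequence of teams has \emph{exponent} $a>0$ if $R_N\le e^{-a\sqrt N}$ for all large $N$.

\begin{theorem}\label{thm:beliefs}
Fix the prior, the costs, and identically distributed signals with $0<\Ebar|X|<\infty$.
\begin{enumerate}
\item[(a)] For teams with exponent $a$ and any nonempty open interval $I\subset(-a,a)$, the fraction of agents with $b_n/\sqrt N\in I$ has a positive lower limit.
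\item[(b)] There are teams with a positive exponent and $M_N=O(\sqrt N)$.
\item[(c)] Teams with a positive exponent have $M_N=\Omega(\sqrt N)$ if $X$ is bounded, and $M_N\ge N^{1/2-o(1)}$ if $X$ is Gaussian.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:beliefs}. By (a), a positive fraction of the advisers must start out almost certain of each hypothesis. Open-mindedness survives as a property of the team. In the construction of Appendix~\ref{app:construct}, the first cutoffs are spread around $0$, which is the neutral belief $c_{01}/(c_{10}+c_{01})$ singled out in~\cite{RhimGoyal}, whatever the true prior may be.

\section{Example: Gaussian Likelihoods}\label{sec:gauss}

Let $Y_n=H+W_n$, where $W_n$ is centered Gaussian noise of variance $\sigma_n^2$. Given $H$, the variable $X_n$ is Gaussian with mean $\pm1/(2\sigma_n^2)$ and variance $1/\sigma_n^2$. If $\sigma_n\ge1$, then $\tau_n<0.4$ and $J_n(L)\asymp\sigma_n^{-3}$, with absolute constants.

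For a common $\sigma\ge1$, we obtain $\kappa\asymp\sigma^{-3}$ and $N^*(L,L)\asymp\sigma^3L^2$. Pooling the signals would require order $\sigma^2L$ of them. If $\sigma_n=n^p$ with $p\ge0$, then teaching can drive the risk to zero exactly when $p\le1/3$, whereas pooling can do so exactly when $p\le1/2$.

The next result, proved in Appendix~\ref{app:private}, shows that disclosure is essential.

\begin{proposition}\label{prop:private}
Fix the prior, the costs, and a common $\sigma>0$. Suppose, as in~\cite{RhimGoyal}, that each agent interprets the history as if all her predecessors shared her belief. Then both the infimum of $R_N$ over teams and the value of $R_N$ at $q_1=\dots=q_N=p_0$ are of order $\exp(-\sqrt{2\log N}/\sigma)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Incorrect beliefs can greatly accelerate social learning when later agents know what those beliefs are. Each adviser then contributes a truncated third moment of her evidence. Away from Stein's regime, the total contribution needed is the product of the two error exponents.

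Two questions remain open. We have no closed form for $\kappa$, even for Gaussian noise, although \eqref{eq:kappa} gives lower bounds that converge to it and Theorem~\ref{thm:size} gives its order. We also do not know whether $\log(1/R_N^*)/\sqrt N$ converges for every signal with $\Ebar|X|<\infty$ when log-concavity is dropped.

\appendices

\section{The Converse}\label{app:converse}

We associate an area with the decision history. Reaching the target requires area of order $L_0L_1$, and agent $n$ supplies amortized area of order at most $J_n$.

\subsection{Risk Curves}

Let $\gamma(x)=e^{-|x|/2}$, and define the \emph{risk curve}
\begin{equation}\label{eq:curve}
r_n(x)=\Psi_n(x/2,-x/2)=\sum_\omega\sqrt{\P_0(\omega)\P_1(\omega)}\;\gamma(x-\ell_n(\omega)),\qquad r_0=\gamma .
\end{equation}
For a function $r$ on the line, put $F_r(s)=\sqrt s\,r(\log s)$ for $s>0$. Let $\mathcal P$ be the convex set of functions $r$ for which $F_r$ is concave and equals $\min\{s,1\}$ for all sufficiently small and all sufficiently large $s$. Every $r_n$ lies in $\mathcal P$.

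For $r\in\mathcal P$, the supporting lines of $F_r$ have nonnegative slopes and intercepts. Hence $0<r\le\gamma$, and $r$ is an infimum of functions $Ae^{x/2}+Be^{-x/2}$ with $A,B\ge0$. The logarithm of such a function has slope in $[-\frac12,\frac12]$ and second derivative at most $\frac14$. Therefore $g=\log r$ satisfies
\begin{equation}\label{eq:semi}
g\text{ is }\tfrac12\text{-Lipschitz},\qquad g(x)-x^2/8\text{ is concave}.
\end{equation}
The \emph{area} of $r\in\mathcal P$ is $\Area(r)=\int\log(\gamma/r)\,dx$. It is a convex functional of $r$.

For $U\ge0$, let $T_{b,U}r$ be obtained by replacing $F_r$ on $[e^{b-U},e^{b+U}]$ with its chord. This is our version of the extreme move of~\cite{Overhang}. The operator $T_{b,U}$ is linear and order preserving, and $T_{b,U}T_{b,U'}=T_{b,\max\{U,U'\}}$. It maps $\mathcal P$ into itself. Whenever $F_r$ is concave, $T_{b,U}r$ is nonincreasing in $U$ and at most $r$.

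For each agent, let $S_n\ge0$ be an auxiliary random variable with
\[
\P(S_n\ge u)=\max\{\P_1(X_n\ge u),\,\P_0(X_n\le-u)\},\qquad u>0.
\]
Since $\P_0(X_n\ge u)\le e^{-u}\P_1(X_n\ge u)$, and symmetrically for the other tail,
\begin{equation}\label{eq:S}
\P(S_n\ge u)\le\frac{\tau_n}{1-e^{-u}},\qquad \E\,\psi_L(S_n)\le2J_n(L).
\end{equation}
Put $d_n(t)=\P_1(X_n>t)-\P_0(X_n>t)$ and $\delta_n(u)=\max\{d_n(u),d_n(-u)\}$ for $u\ge0$. We have $d_n(u)=\E_1[1-e^{-X_n};X_n>u]$ and $d_n(-u)=\E_0[1-e^{X_n};X_n\le-u]$. So $\delta_n$ is nonincreasing, $\delta_n\le\tau_n$, and
\begin{equation}\label{eq:delta}
\delta_n(u)\le\E[1-e^{-S_n};\,S_n\ge u].
\end{equation}

\begin{lemma}\label{lem:step}
For every team and all $x$,
\[
r_n(x)\ge\bigl(1-\delta_n(|x-b_n|/2)\bigr)\,r_{n-1}(x)
\qquad\text{and}\qquad
r_n(x)\ge\E\,T_{b_n,4S_n}r_{n-1}(x).
\]
\end{lemma}

\begin{IEEEproof}
Omit the index $n$. By linearity, it suffices to treat one history of length $n-1$. Let its log-likelihood ratio be $y$, and normalize its term in \eqref{eq:curve} to $\gamma_y(x)=\gamma(x-y)$. Put $t=b-y$, $z=x-y$, and $\pi_i=\P_i(X>t)$, so that $\pi_1\ge\pi_0$. The two extensions of the history contribute
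\[
\min\{e^{z/2}\pi_0,e^{-z/2}\pi_1\}+\min\{e^{z/2}(1-\pi_0),e^{-z/2}(1-\pi_1)\}=(1-\zeta)\gamma_y(x),
\]
where $\zeta=(\pi_1-e^z\pi_0)^+$ if $z\ge0$, and $\zeta=(1-\pi_0-e^{-z}(1-\pi_1))^+$ if $z<0$.

In both cases $\zeta\le\pi_1-\pi_0=d(t)$. If $z\ge0$, the event $\{X>z\}$ maximizes $\P_1-e^z\P_0$, so $\zeta\le d(z)$. If $z<0$, the event $\{X\le z\}$ maximizes $\P_0-e^{-z}\P_1$, and again $\zeta\le d(z)$. Thus $\zeta\le\delta(u)$ for $u=\max\{|t|,|z|\}$. The first claim follows because $|x-b|\le2u$.

Now suppose that $S\ge u$ and $S>0$. Then $x$ lies in $[b-4S,b+4S]$. On this interval, $T_{b,4S}\gamma_y$ is a positive solution of $r''=r/4$, so it is convex. Its endpoint values are at most $e^{-3S/2}$, while $\gamma_y(x)\ge e^{-S/2}$. Hence $T_{b,4S}\gamma_y(x)\le e^{-S}\gamma_y(x)$. For every other value of $S$ we have $T_{b,4S}\gamma_y\le\gamma_y$. By \eqref{eq:delta},
\[
\E\,T_{b,4S}\gamma_y(x)\le(1-\delta(u))\gamma_y(x)\le(1-\zeta)\gamma_y(x),
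\]
which is the second claim.
\end{IEEEproof}

The next lemma provides the amortization.

\begin{lemma}\label{lem:energy}
Let $\gamma=r^{(0)}\ge r^{(1)}\ge\dots\ge r^{(m)}$ belong to $\mathcal P$. Put $\phi_i=\log(r^{(i-1)}/r^{(i)})$ and $\Area=\Area(r^{(m)})$. Then
\[
\sum_{i=1}^m\int(\phi_i')^2\le2\sqrt{\Area}+\Area/2 .
\]
\end{lemma}

\begin{IEEEproof}
Let $g_i=\log r^{(i)}$. Each $\phi_i$ is nonnegative, Lipschitz, and compactly supported. By \eqref{eq:semi}, $g_i''\le\frac14$ as a distribution, so $\int\phi_i'g_i'\ge-\frac14\int\phi_i$. Since $g_{i-1}=g_i+\phi_i$,
\[
\int\bigl[(g_{i-1}')^2-(g_i')^2\bigr]\ge\int(\phi_i')^2-\frac12\int\phi_i .
\]
Summing over $i$ gives $\sum_i\int(\phi_i')^2\le\int[\frac14-(g_m')^2]+\Area/2$.

Let $G=\log(\gamma/r^{(m)})$. By \eqref{eq:semi}, $G$ is $1$-Lipschitz, nondecreasing on $(-\infty,0]$, and nonincreasing on $[0,\infty)$. Almost everywhere, $\frac14-(g_m')^2=|G'|(1-|G'|)$, and the integral of this is at most $2G(0)$. Finally, $\Area\ge\int(G(0)-|x|)^+dx=G(0)^2$.
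\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:size}(a)}

Let $\rho=(1+\tau)/2$, and choose $K\ge1$, depending only on $\tau$, with $\tau/(1-e^{-K})\le\rho$. By \eqref{eq:S}, $\P(S_n>K)\le\rho$. Put $\Lambda=K\Lmax$ and $\Sigma=\sum_nJ_n(\Lmax)$. We may assume that $\Sigma\le(1-\rho)L_0L_1/8$, since otherwise the conclusion holds. We separate small, large, and very large moves by setting
\[
U_n=4(S_n\wedge K),\qquad V_n=4(S_n'\wedge\Lambda)\,\mathbf 1\{S_n'>K\},\qquad \eta_n=\P(S_n>\Lambda),
\]
where $S_n'$ has the law of $S_n$ and all the variables $S_n,S_n'$ are independent. By \eqref{eq:S},
\begin{equation}\label{eq:moments}
\sum_n\E U_n^3\le128K^3\Sigma,\qquad \sum_n\E V_n\le8K\Sigma,\qquad \sum_n\eta_n\le\frac{2\Sigma}{\Lmax}.
\end{equation}

\emph{Comparison with a random curve.} Let $B_n=\E\,T_{b_n,V_n}$. The variable $\max\{U_n,V_n\}$ stochastically dominates $4(S_n\wedge\Lambda)$. This in turn dominates $4S_n$ conditioned on $S_n\le\Lambda$. Lemma~\ref{lem:step} therefore gives
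\[
r_n\ge(1-\eta_n)\,\E\,T_{b_n,\max\{U_n,V_n\}}r_{n-1}=(1-\eta_n)\,\E\,B_nT_{b_n,U_n}r_{n-1}.
\]
These operators are linear and order preserving, so the inequality can be iterated. We have $-\log(1-p)\le p/(1-\rho)$ for $0\le p\le\rho$. Together with \eqref{eq:moments} and the assumed bound on $\Sigma$, this yields
\begin{equation}\label{eq:compare}
r_N\ge e^{-\Lmin/4}\,\E\tilde r,\qquad \tilde r=B_NT_{b_N,U_N}\cdots B_1T_{b_1,U_1}\gamma .
\end{equation}
Only the $U_n$ are random in $\tilde r$.

\emph{The area supplied.} Fix $U_1,\dots,U_N$. The $2N$ operators in \eqref{eq:compare} produce a nonincreasing sequence in $\mathcal P$. For $r\in\mathcal P$ we have $B_nr(x)\ge\P(V_n\le|x-b_n|)\,r(x)$, and $\P(V_n>0)\le\rho$. Thus $B_n$ adds at most $2\E V_n/(1-\rho)$ to the area. Together, the $B_n$ add at most $V=16K\Sigma/(1-\rho)$.

The operator $T_{b_n,U_n}$ lowers the logarithm of the curve by a function $\phi$ supported on $[b_n-U_n,b_n+U_n]$. It adds the area
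\[
\int\phi=-\int(x-b_n)\phi'\le\Bigl(\frac23U_n^3\int(\phi')^2\Bigr)^{1/2}.
\]
Put $W=\sum_nU_n^3$ and $\Area=\Area(\tilde r)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} give
\[
\Area\le V+\Bigl(\frac23W\bigl(2\sqrt\Area+\Area/2\bigr)\Bigr)^{1/2}.
\]
If $\Area\ge1/16$, then $2\sqrt\Area\le8\Area$, so the last term is at most $\sqrt{6W\Area}\le3W+\Area/2$. In every case, therefore, $\Area\le\frac1{16}+2V+6W$. By convexity of the area and \eqref{eq:moments},
\begin{equation}\label{eq:supply}
\Area(\E\tilde r)\le\frac1{16}+C_\tau\Sigma,\qquad C_\tau=\frac{32K}{1-\rho}+768K^3 .
\end{equation}

\emph{The area required.} Norah's error probabilities are at most $e^{-L_0}$ and $e^{-L_1}$. Hence $r_N(x)\le e^{x/2-L_0}+e^{-x/2-L_1}$. Since $2\le e^{\Lmin/2}$, inequality \eqref{eq:compare} gives
\[
\E\tilde r(x)\le\max\{e^{x/2-L_0/4},\,e^{-x/2-L_1/4}\}.
\]
We also have $\E\tilde r\le\gamma$. Writing $x^+$ and $x^-$ for the positive and negative parts of $x$, we obtain
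\[
\Area(\E\tilde r)\ge\int\bigl(\min\{L_0/4-x^+,\,L_1/4-x^-\}\bigr)^+dx=\frac{L_0L_1}{16}.
\]
Because $L_0L_1\ge(\log4)^2>1.9$, comparison with \eqref{eq:supply} gives $C_\tau\Sigma\ge L_0L_1/40$. \hfill$\blacksquare$

\section{A Matching Team}\label{app:construct}

We prove Theorem~\ref{thm:size}(b). Let $h_n(t)$ be the squared Hellinger distance between the two laws of $\mathbf 1\{X_n>t\}$, normalized as $\frac12\sum(\sqrt p-\sqrt{p'})^2$. An agent whose threshold is $t$ has
\begin{equation}\label{eq:hell}
\E_0[e^{(\ell_n-\ell_{n-1})/2}\mid\text{history}]=1-h_n(t).
\end{equation}
For $t\ge0$, keeping one term of the Hellinger sum gives
\[
h_n(t)\ge\tfrac12(1-e^{-t/2})^2\,\P_1(X_n>t),\qquad
h_n(-t)\ge\tfrac12(1-e^{-t/2})^2\,\P_0(X_n\le-t).
\]
Now $(1-e^{-t/2})^2\ge0.15\min\{t^2,1\}$ and $\int_0^s\min\{t^2,1\}dt\ge\frac13\min\{s^3,s\}$. Moreover, $\P_1\ge\P_0$ on $\{X_n>0\}$, and the reverse holds on $\{X_n<0\}$. For $\Lambda\ge1$, it follows that
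\begin{equation}\label{eq:hint}
\int_{-\Lambda}^{\Lambda}h_n(t)\,dt\ge\frac{\E_1\psi_\Lambda(X_n^+)+\E_0\psi_\Lambda(X_n^-)}{40}\ge\frac{J_n(\Lambda)}{40}.
\end{equation}

We choose the cutoffs at random. Ties then have probability zero, so by symmetry we may assume that $L_0\le L_1$. Put $\Lambda=4L_0$ and $k=\lceil L_1/(2L_0)\rceil$. Then $k\le L_1/L_0\le e^{L_0}$. Form consecutive groups $j=0,\dots,k-1$ of agents, in each of which $\sum J_n(\Lambda)$ lies between $320\Lambda^2$ and $321\Lambda^2$. This is possible because $J_n(\Lambda)\le\Lambda$ and $321\Lambda^2k\le6000L_0L_1$. Any remaining agents receive arbitrary beliefs.

In group $j$, draw the cutoffs independently and uniformly from $[-(j+2)\Lambda,-(j-2)\Lambda]$. Let $I_j=[-(j+1)\Lambda,-(j-1)\Lambda]$. When $\ell_{n-1}\in I_j$, the threshold is uniform on an interval of length $4\Lambda$ that contains $[-\Lambda,\Lambda]$. By \eqref{eq:hint}, the average of \eqref{eq:hell} is then at most $\exp(-J_n(\Lambda)/(160\Lambda))$.

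Let $A_j$ be the event that $\ell$ lies in $I_j$ from the start of group $j$ through its end, and let $\Delta$ be the change in $\ell$ over that group. Successive conditioning gives $\E_0[e^{\Delta/2};A_j]\le e^{-2\Lambda}$. On $A_j$ we have $\Delta\ge-2\Lambda$, so $\P_0(A_j)\le e^{-\Lambda}$. Let $A_j'$ be the event that $\ell$ reaches $(-\infty,-j\Lambda]$ and later exceeds $-(j-1)\Lambda$. By \eqref{eq:ville}, $\P_0(A_j')\le e^{-\Lambda}$.

Suppose that none of these $2k$ events occurs. If $\ell$ has reached $(-\infty,-j\Lambda]$ by the start of group $j$, it is never above $I_j$ afterward. It must therefore be below $I_j$ at some time up to the end of that group. By induction, it reaches $(-\infty,-k\Lambda]$.

Consider the test that decides $0$ exactly when $\min_n\ell_n\le-k\Lambda$. Averaged over the cutoffs, its Type I error probability is at most $2ke^{-\Lambda}\le2e^{-3L_0}$. By \eqref{eq:ville}, its Type II error probability is at most $e^{-k\Lambda}\le e^{-2L_1}$. The average of $\Psi_N(L_0,L_1)$ is thus at most $2e^{-2L_0}+e^{-L_1}<1$. Some deterministic choice of cutoffs does at least as well, and \eqref{eq:equiv} completes the proof. \hfill$\blacksquare$

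\section{The Capacity Theorem}\label{app:capacity}

Let $f$ be the log-concave density of $X$ under $\P_0$. The density $e^xf(x)$ under $\P_1$ is also log-concave. Both have exponentially decaying tails, so $J(\infty)<\infty$. The assumptions of Theorem~\ref{thm:capacity} are symmetric in the two hypotheses, and we take $L_0\le L_1$.

\subsection{Composing Teams}

\begin{lemma}[cf.~\cite{SST}]\label{lem:mono}
For a fixed cutoff and a fixed signal in the interior of its support, $\ell_n$ is a nondecreasing function of $\ell_{n-1}$.
\end{lemma}

\begin{IEEEproof}
By log-concavity, the densities $s\mapsto f(t+s)$ of $X-t$ decrease in the likelihood-ratio order as $t$ grows. This remains true after conditioning on $s>0$ or on $s\le0$. So each branch of \eqref{eq:update} is nonincreasing in $t=b_n-\ell_{n-1}$. Raising $\ell_{n-1}$ can change the decision only from $0$ to $1$. That change moves $\ell_n$ from at most $b_n$ to more than $b_n$.
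\end{IEEEproof}

For $u,v>0$, call a list of $n$ cutoffs a \emph{$(u,v)$-block} if it gives $\Psi_n(u,v)\le1$.

\begin{lemma}\label{lem:tile}
If there is a $(u,v)$-block of length $n$, then for all integers $k,m\ge1$ there are $kmn$ cutoffs with
\[
\Psi_{kmn}(ku,mv)\le\binom{k+m}{k}.
\]
\end{lemma}

\begin{IEEEproof}
Take any list of cutoffs, with associated function $\Psi$, and any real $U$ and $V$. Append a copy of the block with all its cutoffs increased by $w=U-V$. We claim that the function $\Psi^+$ of the longer list satisfies
\begin{equation}\label{eq:pascal}
\Psi^+(U+u,V+v)\le\Psi(U+u,V)+\Psi(U,V+v).
\end{equation}
Fix a history $\omega$ of the original list, with log-likelihood ratio $y$. Let $\ell$ be the log-likelihood ratio at the end of the appended block, and indicate its starting value by a superscript. The extensions of $\omega$ contribute
\begin{align*}
Q&=e^{V+v}\,\P_1(\omega)\,\E_1^y\min\{1,e^{w+u-v-\ell}\}\\
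 &=e^{U+u}\,\P_0(\omega)\,\E_0^y\min\{1,e^{\ell-w-u+v}\}
\end{align*}
to the left side of \eqref{eq:pascal}. When $y=w$, the process $\ell-w$ is that of the original block. The two expectations are then at most $e^{-v}$ and $e^{-u}$, respectively. By Lemma~\ref{lem:mono}, the first is nonincreasing in $y$ and the second is nondecreasing in $y$. Both are always at most $1$. Hence
\[
Q\le
\begin{cases}
\min\{e^{U+u}\P_0(\omega),\,e^{V}\P_1(\omega)\}, & y\ge w,\\
\min\{e^{U}\P_0(\omega),\,e^{V+v}\P_1(\omega)\}, & y<w.
\end{cases}
\]
Summing over $\omega$ proves \eqref{eq:pascal}.

Now visit the pairs $(i,j)\in\{1,\dots,k\}\times\{1,\dots,m\}$ in lexicographic order. At $(i,j)$, append a block with $U=(i-1)u$ and $V=(j-1)v$. We always have $\Psi(iu,0)\le1$ and $\Psi(0,jv)\le1$, and appending agents never increases $\Psi$. By \eqref{eq:pascal} and Pascal's rule, $\Psi(iu,jv)\le\binom{i+j}{i}$ once $(i,j)$ has been visited.
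\end{IEEEproof}

\subsection{Equal Exponents}

A list with $\Psi_n(0,0)=e^{-u}<1$ is a $(u,u)$-block. Lemma~\ref{lem:tile} with $m=k$ therefore gives $e_{k^2n}\le(4e_n)^k$. Since $e_N$ is nonincreasing, taking $k=\lfloor\sqrt{N/n}\rfloor$ shows that
\[
\liminf_{N\to\infty}\frac{\log(1/e_N)}{\sqrt N}\ge\frac1{\sqrt n}\log\frac1{4e_n}\qquad\text{for every }n.
\]
On the other hand, \eqref{eq:kappa} gives $\log(1/e_N)\le\sqrt{\kappa N}+\log4$. Hence
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\frac{\log(1/e_N)}{\sqrt N}=\sqrt\kappa .
\end{equation}
Theorem~\ref{thm:size} with $L_0=L_1\to\infty$ now yields the stated bounds on $\kappa$. By \eqref{eq:limit}, there are $(u,u)$-blocks of length $(1+o(1))u^2/\kappa$ as $u\to\infty$.

\subsection{The Upper Bound on $N^*$}

Put $\lambda=\log L_1$ and
\[
k=\lceil L_0/\sqrt{L_1}\,\rceil,\qquad u=L_0/k+\lambda,\qquad m=\lceil(L_1+k\lambda)/u\rceil .
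\]
As $L_1\to\infty$, we have $u\to\infty$, $ku\sim L_0+\lambda$, and $mu\sim L_1$, uniformly in $L_0$. For large $L_1$, we also have $\binom{k+m}k\le(m+1)^k\le e^{k\lambda}$. Apply Lemma~\ref{lem:tile} to a shortest $(u,u)$-block. It gives $\Psi(L_0+k\lambda,L_1+k\lambda)\le e^{k\lambda}$, which means that $\Psi(L_0,L_1)\le1$. The number of agents is
\[
(1+o(1))\,kmu^2/\kappa=(1+o(1))\,L_1(L_0+\lambda)/\kappa .
\]

\subsection{The Lower Bound on $N^*$}

Consider a $(u,v)$-block of length $n$ with $u,v\ge\log4$. For large $s$, take $k=\lceil s/u\rceil$ and $m=\lceil s/v\rceil$. Lemma~\ref{lem:tile} gives $e_{kmn}\le2^{k+m}e^{-s}$. Letting $s\to\infty$ and using \eqref{eq:limit}, we obtain
\begin{equation}\label{eq:product}
\kappa n\ge uv\Bigl(1-\frac{\log2}u-\frac{\log2}v\Bigr)^2 .
\end{equation}
This proves the lower bound when $L_0/\lambda\to\infty$. By passing to subsequences, it remains to treat $L_0=O(\lambda)$. In that case we extract from the team a short block with a much smaller Type I error probability.

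Take an $(L_0,L_1)$-block of length $N=N^*(L_0,L_1)$. By the upper bound, $N=O(\lambda L_1)$. Put
\[
a=\lambda^2,\qquad v=\lambda^3,\qquad m=\lfloor(L_1-a)/v\rfloor .
\]
Call a quantity \emph{negligible} if it is $O(e^{-ca})$ for some fixed $c>0$. A negligible quantity remains negligible after multiplication by $N$, and it is $o(e^{-L_0}/m)$.

The optimal test has error probabilities at most $e^{-L_0}$ and $e^{-L_1}$. On histories with $\ell_N>a-L_1$, we have $\P_0\le e^{L_1-a}\P_1$. Splitting according to the outcome of the test gives, for large $L_1$,
\begin{equation}\label{eq:reach}
\P_0\bigl(\min_n\ell_n>-mv\bigr)\le e^{-L_0}+e^{-a}\le2e^{-L_0}\le\tfrac12 .
\end{equation}
The events
\[
F_j=\bigl\{-(j+1)v+a<\min_n\ell_n\le-jv-2a\bigr\},\qquad 0\le j<m,
\]
are disjoint subsets of the event in \eqref{eq:reach}. So all but at most $m/\lambda$ indices satisfy $\P_0(F_j)\le2\lambda e^{-L_0}/m$. Among these indices, choose $j$ such that $I=(-(j+1)v,-jv]$ contains at most $(1+o(1))N/m$ of the cutoffs.

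Let $\theta$ be the first time that $\ell\le-jv-2a$. For a small fixed $s>0$, Jensen's inequality and \eqref{eq:update} give $\E_0e^{-s(\ell_n-\ell_{n-1})}\le\E_0e^{-sX}<\infty$. The $\P_0$-probability that some single step lowers $\ell$ by more than $a$ is thus negligible. By \eqref{eq:reach}, the event $\{\theta\le N,\ \ell_\theta\ge-jv-3a\}$ has $\P_0$-probability at least $1/3$. Hence there is a history $\omega$, ending at time $\theta$, with
\[
y:=\ell_\theta\in[-jv-3a,\,-jv-2a],\qquad \P_0(F_j\mid\omega)\le6\lambda e^{-L_0}/m .
\]
Fix this history, so that $\theta$ and $y$ are constants.

Let $\eta=-\log\P_1(X\le a)$, which is negligible. Form a new list by keeping only the agents $n>\theta$ with $b_n\in I$, and give them the cutoffs $b_n-y+(n-\theta)\eta$. Run it on the same signals. Its log-likelihood ratio $\ell'_n$ starts at $\ell'_\theta=0$ and stays constant at the omitted agents.

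Given $\omega$, with $\P_0$-probability at least $1-7\lambda e^{-L_0}/m$, the following three statements all hold.
\begin{itemize}
\item The event $F_j$ fails, so there is a first time $\theta'\in(\theta,N]$ with $\ell_{\theta'}\le-(j+1)v+a$.
\item After time $\theta$, the process $\ell$ never exceeds $-jv-a$; here we use \eqref{eq:ville}.
\item Every later $X_n$ exceeds $-a$.
\end{itemize}
On this event, an omitted agent $n\in(\theta,\theta']$ has a threshold below $-a$ or above $a$. In the first case she decides $1$ and does not lower $\ell$. In the second case she lowers $\ell$ by at most $\eta$. At the retained agents, we use Lemma~\ref{lem:mono} and the invariance of \eqref{eq:update} under a common shift of $\ell$ and $b_n$. Induction gives
\[
\ell_n'\le\ell_n-y+(n-\theta)\eta\qquad\text{for }\theta\le n\le\theta',
\]
and so $\min_n\ell_n'\le-(v-5a)$.

By \eqref{eq:ville}, this last event has $\P_1$-probability at most $e^{-(v-5a)}$. The test that decides $0$ on this event shows that the new list is a $(u',v')$-block with
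\[
u'=L_0+\log\frac m{14\lambda}\sim L_0+\lambda,\qquad v'=v-5a-\log2\sim v .
\]
Its length is at most $(1+o(1))N/m$. Inequality \eqref{eq:product} and $mv\sim L_1$ give $\kappa N\ge(1-o(1))L_1(L_0+\lambda)$. This completes the proof of Theorem~\ref{thm:capacity}. \hfill$\blacksquare$

\section{The Advisers' Beliefs and Mistakes}\label{app:beliefs}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:beliefs}(a)]
We have $r_N(x)\le e^{|x|/2}R_N/\min\{w_0,w_1\}$. Together with the first inequality of Lemma~\ref{lem:step}, this gives
\[
a\sqrt N-|x|-O(1)\le\log\frac{\gamma(x)}{r_N(x)}\le\frac1{1-\tau}\sum_{n=1}^N\delta(|x-b_n|/2).
\]
Integrate over the middle third of $\sqrt N I$. The left side gives at least $(|I|^2/9-o(1))N$. The function $\delta$ is integrable by \eqref{eq:delta}, because $\Ebar|X|<\infty$. On the right side, each cutoff in $\sqrt N I$ thus contributes $O(1)$, and each other cutoff contributes $o(1)$, uniformly. So $\Omega(N)$ cutoffs lie in $\sqrt NI$.
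\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:beliefs}(b)]
Let $\bar h=\int_{-1}^1h(t)\,dt$, which lies in $(0,2]$ by \eqref{eq:hint}. Put $a_n=\bar h\sqrt n/4$ and $k_n=\bar h/(2a_n+2)$. Then $a_n-a_{n-1}\le k_n\le1$. Draw the $b_n$ independently and uniformly from $[-a_n-1,a_n+1]$, and let $A_n$ be the average of $\sum_\omega\sqrt{\P_0(\omega)\P_1(\omega)}=\E_0e^{\ell_n/2}$ over this draw.

Histories with $|\ell_{n-1}|>a_n$ contribute at most $2e^{-a_n/2}$ to $A_{n-1}$. By \eqref{eq:hell}, agent $n$ multiplies the contribution of every other history by at most $1-k_n$ on average. Hence $Z_n=e^{a_n/2}A_n$ satisfies
\[
Z_n\le(1-k_n)e^{k_n/2}Z_{n-1}+2k_n\le(1-k_n/2)Z_{n-1}+2k_n .
\]
Since $Z_0=1$, we get $Z_n\le4$ for all $n$.

For fixed cutoffs, Chernoff's bound shows that the two error probabilities of agent $n$ are at most $e^{-b_n/2}\E_0e^{\ell_{n-1}/2}$ and $e^{b_n/2}\E_0e^{\ell_{n-1}/2}$. Each has average at most $e^{(a_n+1)/2}A_{n-1}/(a_n+1)=O(n^{-1/2})$. Now give Norah the true prior. On average, $M_N=O(\sqrt N)$ and $R_N=O(A_{N-1})=O(e^{-\bar h\sqrt N/8})$. By Markov's inequality, some deterministic team is within a factor $3$ of both averages.
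\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:beliefs}(c)]
Given a history, let $\pi_i$ be the probability under $\P_i$ that the next decision is $1$. The conditional $\P_1$-mean of the next increment of $\ell$ is the relative entropy between the Bernoulli laws with parameters $\pi_1$ and $\pi_0$. This is at most $\log(1/\pi_0)$ because $\pi_1\ge\pi_0$, and it is at most $\E_1X$ by data processing. It is therefore $O(1-\pi_0)$.

For $0<s<1$, H\"older's inequality gives $1-\pi_0\le(\E_1e^{-X/s})^s(1-\pi_1)^{1-s}$. The constant is finite for Gaussian $X$. For bounded $X$, we have $1-\pi_0=O(1-\pi_1)$ and may take $s=0$ in what follows. Summing over the agents and using Jensen's inequality, we obtain $\E_1\ell_N=O(N^sM_N^{1-s})$.

If Norah's error probabilities are $\alpha$ and $\beta$, data processing gives $\E_1\ell_N\ge(1-\beta)\log(1/\alpha)-\log2=\Omega(\sqrt N)$. Take $s=0$ in the bounded case, and let $s$ be arbitrarily small in the Gaussian case.
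\end{IEEEproof}

\section{Undisclosed Beliefs}\label{app:private}

We prove Proposition~\ref{prop:private}. In the model of~\cite{RhimGoyal}, agent $n$ starts from the cost-adjusted log-odds $y=-b_n$ and processes the history one decision at a time. On reading a $1$, she replaces $y$ by $y+D(y)$, where
\[
D(y)=\log\frac{\P_1(X>-y)}{\P_0(X>-y)}=\log\E_0[e^X\mid X>-y].
\]
She finally decides $1$ if $y+X_n>0$. The function $D$ is positive and decreasing, and $y+D(y)>0$ for every $y$. For $y\ge0$, we have $\P_1(X\le-y)\le e^{-y}\P_0(X\le-y)$ and $D(y)\asymp\P_0(X\le-y)$.

\emph{Lower bound.} As in~\cite{HMT}, we compare the recursion with a differential equation. Let $\xi'=D(\xi)$ and $\xi(0)=0$. One decision $1$ makes $y$ positive, whatever the initial belief was. Each further $1$ increases $\int_0^y dz/D(z)$ by at least $1$. So every agent who reads $k+1$ consecutive ones has $y\ge\xi(k)$. Therefore
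\[
\P_0(\Hhat_1=\dots=\Hhat_N=1)\ge\P_0(\Hhat_1=1)\prod_{k=0}^{N-2}e^{-D(\xi(k))}\,\P_1(X>-\xi(k)).
\]
Comparing sums with integrals gives $\sum_{k\le N-2}D(\xi(k))\le D(0)+\xi(N)$. It also gives
\[
\sum_{k\ge0}\P_1(X\le-\xi(k))=O\Bigl(\sum_{k\ge0}e^{-\xi(k)}D(\xi(k))\Bigr)=O(1).
\]
Each term on the left is at most $1/2$. Hence $\P_0(\Hhat_N=1)\ge c\,e^{-\xi(N)}\P_0(\Hhat_1=1)$, with $c>0$ independent of $N$ and of the team. By symmetry, $\P_1(\Hhat_N=0)\ge c\,e^{-\xi(N)}\P_1(\Hhat_1=0)$. The first agent's two error probabilities sum to at least $1-\tau$, so $R_N=\Omega(e^{-\xi(N)})$. For large $N$, we have $N=\int_0^{\xi(N)}dz/D(z)\ge1/D(\xi(N)-1)$. The Gaussian tail bound then gives $\xi(N)\le\sqrt{2\log N}/\sigma+O(1)$.

\emph{Upper bound.} If all agents hold the true prior, each of them is Bayes optimal. In particular, each does at least as well as the following rule, of a type used by Cover~\cite{Cover}: follow the sign of $X_n$ if $|X_n|>y$, and otherwise copy the predecessor. With $p=\P_1(X>y)=\P_0(X<-y)$, this gives
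\[
R_n\le(1-p)R_{n-1}+(w_0+w_1)\,p\,e^{-y},
\]
so $R_N\le(w_0+w_1)(e^{-y}+e^{-(N-1)p})$. Take $y=\sqrt{2\log N}/\sigma$. Then $Np\asymp e^{y/2}/y$, which is much larger than $y$. Hence $R_N=O(e^{-y})$. \hfill$\blacksquare$

\begin{thebibliography}{19}

\bibitem{Banerjee} A.~V. Banerjee, ``A simple model of herd behavior,'' \emph{Quart. J. Econ.}, vol.~107, pp. 797--817, 1992.

\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer, and I.~Welch, ``A theory of fads, fashion, custom, and cultural change as informational cascades,'' \emph{J. Polit. Econ.}, vol.~100, pp. 992--1026, 1992.

\bibitem{SmithSorensen} L.~Smith and P.~S{\o}rensen, ``Pathological outcomes of observational learning,'' \emph{Econometrica}, vol.~68, pp. 371--398, 2000.

\bibitem{HMT} W.~Hann-Caruthers, V.~V. Martynov, and O.~Tamuz, ``The speed of sequential asymptotic learning,'' \emph{J. Econ. Theory}, vol.~173, 2018; arXiv:1707.02689.

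\bibitem{RosenbergVieille} D.~Rosenberg and N.~Vieille, ``On the efficiency of social learning,'' \emph{Econometrica}, vol.~87, 2019.

\bibitem{RhimGoyal} J.~B. Rhim and V.~K. Goyal, ``Social teaching: Being informative vs. being right in sequential decision making,'' arXiv:1212.6592, 2012.

\bibitem{SeoCascades} D.~Seo, R.~K. Raman, J.~B. Rhim, V.~K. Goyal, and L.~R. Varshney, ``Beliefs in decision-making cascades,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019; arXiv:1812.04419.

\bibitem{SeoStar} D.~Seo, R.~K. Raman, and L.~R. Varshney, ``Decision making in star networks with incorrect beliefs,'' arXiv:1912.12284, 2019.

\bibitem{GPR} J.~K. Goeree, T.~R. Palfrey, and B.~W. Rogers, ``Social learning with private and common values,'' \emph{Econ. Theory}, vol.~28, 2006.

\bibitem{PRSS} Y.~Peres, M.~Z. R\'acz, A.~Sly, and I.~Stuhl, ``How fragile are information cascades?'' \emph{Ann. Appl. Probab.}, vol.~30, 2020; arXiv:1711.04024.

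\bibitem{Arieli} I.~Arieli, Y.~Babichenko, S.~M\"uller, F.~Pourbabaee, and O.~Tamuz, ``The hazards and benefits of condescension in social learning,'' arXiv:2301.11237, 2023.

\bibitem{SST} L.~Smith, P.~N. S{\o}rensen, and J.~Tian, ``Informational herding, optimal experimentation, and contrarianism,'' \emph{Rev. Econ. Stud.}, vol.~88, 2021.

\bibitem{BHJ} F.~Brandl, W.~Huang, and A.~Jain, ``On the inefficiency of social learning,'' arXiv:2602.08812, 2026.

\bibitem{PJL} A.~Pensia, V.~Jog, and P.-L. Loh, ``The sample complexity of simple binary hypothesis testing,'' in \emph{Proc. Conf. Learning Theory}, 2024.

\bibitem{Kakutani} S.~Kakutani, ``On equivalence of infinite product measures,'' \emph{Ann. of Math.}, vol.~49, pp. 214--224, 1948.

\bibitem{Tsitsiklis} J.~N. Tsitsiklis, ``Decentralized detection by a large number of sensors,'' \emph{Math. Control Signals Systems}, vol.~1, pp. 167--182, 1988.

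\bibitem{Calvert} R.~L. Calvert, ``The value of biased information: A rational choice model of political advice,'' \emph{J. Politics}, vol.~47, 1985.

\bibitem{Overhang} M.~Paterson, Y.~Peres, M.~Thorup, P.~Winkler, and U.~Zwick, ``Maximum overhang,'' \emph{Amer. Math. Monthly}, vol.~116, 2009; arXiv:0707.0093.

\bibitem{Cover} T.~M. Cover, ``Hypothesis testing with finite statistics,'' \emph{Ann. Math. Statist.}, vol.~40, pp. 828--835, 1969.

\end{thebibliography}

\end{document}
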